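\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Convergence of parallel Dykstra splitting]{A short proof of convergence for parallel Dykstra splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pang's theorem that parallel Dykstra splitting
converges to the primal minimizer. Once an extra dual variable is appended,
all subproblems have the same form. One subgradient inequality then shows that
the dual values increase, that the primal iterates are Cauchy, and that their
limit is optimal. The proof works in any Hilbert space.
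\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Throughout, $X$ is a real Hilbert space, $x_0\in X$, and
$h_1,\dots,h_r:X\to\mathbb{R}\cup\{+\infty\}$ are proper, closed and convex.
For an integer $m\geq0$, the problem to be solved is
\begin{equation}
(P)\qquad\alpha:=\inf_{x\in X}P(x),\qquad
P(x):=\sum_{i=1}^{r}h_i(x)+\frac{m+1}{2}\|x-x_0\|^2.
\end{equation}
Put $I:=\{0,\dots,r+m\}$ and $Q:=\{0\}\cup\{r+1,\dots,r+m\}$, and let
$h_j:=\frac12\|\cdot-x_0\|^2$ for $j\in Q$. Then $P=\sum_{i\in I}h_i$, and the
corresponding Fenchel dual is
\begin{equation}
(D)\qquad\beta:=\sup_{z\in X^{r+m}}F(z),\qquad
F(z):=-\sum_{i=1}^{r+m}h_i^*(z_i)-h_0^*\Big(-\sum_{i=1}^{r+m}z_i\Big).
\end{equation}

When $m=0$ and $h_1,\dots,h_r$ are indicator functions, maximizing $F$ over
each $z_i$ in turn is Dykstra's algorithm \cite{Dyk83,Han88,GM89}. Boyle and
Dykstra \cite{BD86} proved that it solves $(P)$ whether or not $(D)$ has a
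maximizer, and Gaffke and Mathar \cite{GM89} recast their proof in terms of
duality. General $h_i$ were treated under constraint qualifications in
\cite{Han89,Tse93}, and without them in \cite{BC08} for $r=2$ and in
\cite{Pan17a} for finite dimensional $X$.

Pang \cite{Pan17b} introduced the $m$ extra quadratics so that several
subproblems can be solved at once. His framework contains Dykstra's algorithm
and its product space version \cite{Pie84}. His main result,
\cite[Theorem 4.5]{Pan17b}, gives convergence in finite dimensions provided the
dual iterates grow like $O(\sqrt n)$.

The proof of that theorem follows the plan of \cite{GM89}, as do the proofs in
\cite{Pan17a,Pan18a,Pan18b}. One bounds the primal iterates and extracts a
cluster point. One then evaluates each $h_i$ at its own nearby point, and passes
to the limit by lower semicontinuity to see that the cluster point is optimal.
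Finally, one returns from the subsequence to the full sequence. For cyclic
projections, Pinto \cite{Pin23} removed the compactness from the argument of
\cite{BD86} by a longer quantitative analysis, which also yields rates of
metastability.

\subsection{Contributions of this paper}

We prove all assertions of \cite[Theorem 4.5]{Pan17b}, with two simplifications.

First, we treat $z_0:=-\sum_{i\geq1}z_i$ as one more dual variable. The two
kinds of subproblem in the algorithm then coincide. Part (iv) of the theorem,
which takes three cases and the largest share of the proof in \cite{Pan17b},
reduces to the triangle inequality.

Second, we replace the cluster point argument. The inequality that compares
consecutive dual iterates also compares a late iterate with any fixed dual point
$u$. Taking $u$ to be an earlier iterate shows that the whole primal sequence is
Cauchy, and taking the supremum over $u$ shows that its limit is optimal.
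Boundedness of the primal iterates and existence of a minimizer are thus
consequences of the proof, and $X$ need not be finite dimensional.

The only result we quote in the proof is the Fenchel--Moreau theorem
\cite[Chapter 13]{BC11}: if $h$ is proper, closed and convex, then $h^*$ is
proper and $h^{**}=h$. Several ideas are borrowed. The choice of the indices
$n_k$ below goes back to \cite{Dyk83,BD86}. Proving the Cauchy property by
comparing two iterates with a well chosen later one is the device of Jones
\cite{Jon87} for projection pursuit. The zero sum form of the dual is the usual
resource allocation form (see \cite[(1.4)]{Pan18a}), and \eqref{eq:P} is the
equality version of the duality gap bound \cite[(8)]{GM89}.

Subsection \ref{sub:example}, which the proof does not use, shows that the
theorem is false without the growth condition.

\section{Algorithm description}

The following is Algorithm 2.1 of \cite{Pan17b}, run with its Algorithm 3.2 and
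with the quadratics of its Assumption 4.1. (In \cite[(3.1a)]{Pan17b}, $h_i$ is a
misprint for $h_i^*$; compare (2.9) there.)

\begin{alg}\label{alg:main}
(Parallel Dykstra splitting) Fix an integer $\bar w\geq1$ and any
$z^{1,0}\in X^{r+m}$. For $n=1,2,\dots$, carry out the following step $(n,w)$
for $w=1,\dots,\bar w$, and then set $z^{n+1,0}=z^{n,\bar w}$.
\begin{enumerate}
\item Pick pairwise disjoint, possibly empty, sets
$S_{n,w}\subset\{1,\dots,r+m\}$ and $S'_{n,w,j}\subset\{1,\dots,r\}\cup\{j\}$
for $r<j\leq r+m$, such that each nonempty $S'_{n,w,j}$ contains $j$.
\item Take $\{z_i^{n,w}\}_{i\in S_{n,w}}$ to minimize
\begin{equation}\label{eq:outer}
\sum_{i\in S_{n,w}}h_i^*(z_i)
+h_0^*\Big(-\sum_{i\in S_{n,w}}z_i-\sum_{i\geq1,\,i\notin S_{n,w}}z_i^{n,w-1}\Big).
\end{equation}
\item For each nonempty $B=S'_{n,w,j}$, take $\{z_i^{n,w}\}_{i\in B}$ to solve
\begin{equation}\label{eq:block}
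\min\ \sum_{i\in B}h_i^*(z_i)\quad\text{subject to}\quad
\sum_{i\in B}z_i=\sum_{i\in B}z_i^{n,w-1}.
\end{equation}
\item For every other $i\in\{1,\dots,r+m\}$, keep $z_i^{n,w}=z_i^{n,w-1}$.
\end{enumerate}
\end{alg}

The primal iterates are $x^{n,w}:=x_0-v^{n,w}$, where
$v^{n,w}:=\sum_{i=1}^{r+m}z_i^{n,w}$.

\section{The two subproblems have the same form}

From now on, every $z\in X^{r+m}$ carries the extra component
$z_0:=-\sum_{i\geq1}z_i$. Thus
\begin{equation}\label{eq:zero-sum}
\sum_{i\in I}z_i=0,\qquad F(z)=-\sum_{i\in I}h_i^*(z_i),\qquad
x^{n,w}=x_0+z_0^{n,w}.
\end{equation}
Calling the argument of $h_0^*$ in \eqref{eq:outer} $z_0$ turns that problem
into \eqref{eq:block} with $B=\{0\}\cup S_{n,w}$. At the chosen minimizer this
argument is indeed $z_0^{n,w}$, since lines (3) and (4) preserve the sum of the
remaining variables.

We call $\{0\}\cup S_{n,w}$ and the nonempty sets $S'_{n,w,j}$ the
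\emph{blocks} of step $(n,w)$, and we call $0$ and $j$ their respective
\emph{hubs}. So a step solves \eqref{eq:block} on disjoint blocks, each having
a hub in $Q$, and changes nothing else. For $j\in Q$ we have
$h_j^*(a)=\frac12\|a\|^2+\langle x_0,a\rangle$, and hence
\begin{equation}\label{eq:quad}
h_j^*(a+d)=h_j^*(a)+\langle x_0+a,d\rangle+\tfrac12\|d\|^2,
\qquad\partial h_j^*(a)=\{x_0+a\}.
\end{equation}

\begin{claim}\label{claim:hub}
If $B$ is a block of step $(n,w)$ with hub $j$, then
$x_0+z_j^{n,w}\in\partial h_i^*(z_i^{n,w})$ for all $i\in B$. In particular,
$z_i^{n,w}=z_j^{n,w}$ for all $i\in B\cap Q$.
\end{claim}

\begin{proof}
Write $z=z^{n,w}$. The minimum in \eqref{eq:block} is finite, because every
$h_i^*$ is proper and $h_j^*$ is finite everywhere. Let $i\in B\setminus\{j\}$,
$d\in X$ and $t\in(0,1]$. Replacing $(z_i,z_j)$ by $(z_i+td,z_j-td)$ respects
the constraint, so minimality, convexity and \eqref{eq:quad} give
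\[
0\leq t\,[h_i^*(z_i+d)-h_i^*(z_i)]-t\langle x_0+z_j,d\rangle+\tfrac{t^2}{2}\|d\|^2.
\]
Divide by $t$ and let $t\searrow0$. The case $i=j$ and the last assertion follow
from \eqref{eq:quad}.
\end{proof}

\section{Convergence}

We need the following condition on the choice of blocks.

\begin{assumption}\label{assu:AB}
For all $n\geq1$ and $i\in I$:
\begin{enumerate}
\item[(A)] The index $i$ lies in a block of step $(n,w)$ for some $w$. Let
$p(n,i)$ be the largest such $w$.
\item[(B)] If the block containing $i$ at step $(n,p(n,i))$ has hub $j\neq0$
(where $i=j$ is allowed), then $j\in S_{n,q}$ for some $q<p(n,i)$.
\end{enumerate}
\end{assumption}

Both parts are automatic for $i=0$. For $i\geq1$ they are contained in
\cite[Assumption 4.2]{Pan17b}, which also requires the block in (B) to stay
untouched between steps $q$ and $p(n,i)$. We do not need this, so the schedule
\cite[(4.28)]{Pan17b} is covered without the rearrangement made there.

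\subsection{Proof of convergence}

The proof rests on the inequality \eqref{eq:key}. The identity \eqref{eq:P} is
its only link to the primal problem.

\begin{prop}
(Two formulas for $F$) Let $z,u\in X^{r+m}$, and let
$\{y_i\}_{i\in I}\subset X$ satisfy $y_i\in\partial h_i^*(z_i)$ whenever
$u_i\neq z_i$. Then
\begin{equation}\label{eq:key}
F(z)\geq F(u)+\frac12\sum_{j\in Q}\|u_j-z_j\|^2
+\sum_{i\in I}\langle y_i,u_i-z_i\rangle.
\end{equation}
Also, for every $x\in X$,
\begin{equation}\label{eq:P}
P(x)=\sup_{u\in X^{r+m}}\Big\{F(u)+\tfrac12\|x_0+u_0-x\|^2\Big\}.
\end{equation}
In particular, $\beta\leq\alpha$.
\end{prop}

\begin{proof}
For \eqref{eq:key}, add the inequalities
$h_i^*(u_i)\geq h_i^*(z_i)+\langle y_i,u_i-z_i\rangle$ for $i\notin Q$ to the
expansions \eqref{eq:quad} for $i\in Q$. For \eqref{eq:P}, we have
$\frac12\|x_0+u_0-x\|^2=h_0(x)+h_0^*(u_0)-\langle x,u_0\rangle$, so the
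expression in braces equals
\[
h_0(x)+\sum_{i\geq1}\big[\langle x,u_i\rangle-h_i^*(u_i)\big].
\]
Its supremum is $h_0(x)+\sum_{i\geq1}h_i^{**}(x)=P(x)$.
\end{proof}

The parts of the theorem are numbered as in \cite[Theorem 4.5]{Pan17b}.

\begin{thm}\label{thm:main}
(Convergence to the primal minimizer) Let Algorithm \ref{alg:main} be run under
Assumption \ref{assu:AB}. Assume that $\alpha$ is finite, that all subproblems
have minimizers, and that $\|z^{n,\bar w}\|=O(\sqrt n)$. Put
\[
\gamma_n:=\sum_{w=1}^{\bar w}\Big(\|v^{n,w}-v^{n,w-1}\|
+\sum_{j:\,S'_{n,w,j}\neq\emptyset}\|z_j^{n,w}-z_j^{n,w-1}\|\Big).
\]
Then the following hold.
\begin{enumerate}
\item[(i)] The values $F(z^{n,\bar w})$ are nondecreasing in $n$, and
\[
\sum_{n=1}^{\infty}\sum_{w=1}^{\bar w}\Big(\|v^{n,w}-v^{n,w-1}\|^2
+\sum_{j:\,S'_{n,w,j}\neq\emptyset}\|z_j^{n,w}-z_j^{n,w-1}\|^2\Big)<\infty.
\]
\item[(ii)] The vectors $v^{n,w}$ are bounded uniformly in $n$ and $w$.
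\item[(iii)] There are $n_1<n_2<\cdots$ and $v^*\in X$ such that
$\gamma_{n_k}\sqrt{n_k}\to0$ and $v^{n_k,\bar w}\to v^*$.
\item[(iv)] For all $n\geq1$ and $i\in I$, some
$y_i^n\in\partial h_i^*(z_i^{n,\bar w})$ satisfies
$\|y_i^n-x^{n,\bar w}\|\leq\gamma_n$.
\item[(v)] The point $x^*:=x_0-v^*$ is the unique minimizer of $(P)$, and
\[
\lim_{n\to\infty}F(z^{n,\bar w})=\beta=\alpha
=\tfrac12\|v^*\|^2+\sum_{i=1}^{r+m}h_i(x^*).
\]
\end{enumerate}
Moreover, $x^{n,w}\to x^*$ in norm as $n\to\infty$, for every $w$.
\end{thm}

\begin{proof}
\textbf{Proof of (i):} Apply \eqref{eq:key} to $z=z^{n,w}$ and $u=z^{n,w-1}$,
with the subgradients from Claim \ref{claim:hub}. These are constant on each
block, the sum over each block is preserved, and no other variable moves. So the
last sum in \eqref{eq:key} vanishes, and
\[
F(z^{n,w})\geq F(z^{n,w-1})+\frac12\sum_{j\in Q}\|z_j^{n,w}-z_j^{n,w-1}\|^2.
\]
By (A) and Claim \ref{claim:hub}, $F(z^{2,0})$ is finite. Since
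$F\leq\alpha<\infty$, the values $F(z^{n,w})$ increase to a finite limit
$F_\infty$. Summing over $n\geq2$ and all $w$ gives (i), because
$z_0^{n,w}=-v^{n,w}$.

\medskip
\textbf{Proof of (iv):} Let $p=p(n,i)$, and let $j$ be the hub of the block
containing $i$ at step $(n,p)$. By Claim \ref{claim:hub},
\[
y_i^n:=x_0+z_j^{n,p}\in\partial h_i^*(z_i^{n,p})=\partial h_i^*(z_i^{n,\bar w}).
\]
Let $q\leq p$ be the largest index with $j\in\{0\}\cup S_{n,q}$. It equals $p$
if $j=0$, and it exists by (B) otherwise. Claim \ref{claim:hub} gives
$z_j^{n,q}=z_0^{n,q}$, so
\[
\|y_i^n-x^{n,\bar w}\|\overset{\eqref{eq:zero-sum}}{=}\|z_j^{n,p}-z_0^{n,\bar w}\|
\leq\|z_j^{n,p}-z_j^{n,q}\|+\|v^{n,q}-v^{n,\bar w}\|\leq\gamma_n.
\]
The last inequality holds because, for $q<w\leq p$, the variable $z_j$ can move
only when $S'_{n,w,j}\neq\emptyset$.

\medskip
\textbf{Proof of (ii) and (iii):} Each $\gamma_n$ is a sum of at most
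$\bar w(m+1)$ norms, so $\sum_n\gamma_n^2<\infty$ by (i). Since
$\sum_n1/n=\infty$, there are $n_1<n_2<\cdots$ with
$\gamma_{n_k}\sqrt{n_k}\to0$. Fix any $u$ with $F(u)>-\infty$. By (iv) and the
growth condition,
\[
\sum_{i\in I}\langle y_i^n,u_i-z_i^{n,\bar w}\rangle
\overset{\eqref{eq:zero-sum}}{=}
\sum_{i\in I}\langle y_i^n-x^{n,\bar w},u_i-z_i^{n,\bar w}\rangle
=O(\gamma_n\sqrt n).
\]
Apply \eqref{eq:key} to $z=z^{n_k,\bar w}$, keep only the square with $j=0$, and
let $k\to\infty$. This gives
\begin{equation}\label{eq:limit}
F(u)+\limsup_{k\to\infty}\tfrac12\|x_0+u_0-x^{n_k,\bar w}\|^2\leq F_\infty.
\end{equation}
For $u=z^{n,w}$ with $n\geq2$, we obtain
\[
\limsup_{k\to\infty}\|x^{n,w}-x^{n_k,\bar w}\|
\leq\rho_n:=\sqrt{2\big(F_\infty-F(z^{n,0})\big)}.
\]
Hence $\|x^{n,w}-x^{n',w'}\|\leq\rho_n+\rho_{n'}$. As $\rho_n\to0$, the primal
iterates form a Cauchy sequence. Writing its limit as $x^*=x_0-v^*$ gives (ii),
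(iii) and the last assertion of the theorem.

\medskip
\textbf{Proof of (v):} Inequality \eqref{eq:limit} now reads
$F(u)+\frac12\|x_0+u_0-x^*\|^2\leq F_\infty$. Taking the supremum over $u$, we
get
\[
P(x^*)\overset{\eqref{eq:P}}{\leq}F_\infty\leq\beta\leq\alpha\leq P(x^*).
\]
So equality holds throughout. The minimizer is unique because $P$ is strictly
convex.
\end{proof}

\begin{rem}
(Blocks of size two) Suppose every block has at most two elements, counting the
hub. Then the growth condition is automatic, as observed in
\cite[Remark 4.6]{Pan17b}. Indeed, the proof that $\sum_n\gamma_n^2<\infty$ did
not use it, and each variable in a block moves exactly as far as the hub, so
\[
\|z_i^{n,\bar w}-z_i^{1,0}\|\leq\sum_{l=1}^{n}\gamma_l
\leq\sqrt n\Big(\sum_{l=1}^{\infty}\gamma_l^2\Big)^{1/2}.
\]
In particular, Theorem \ref{thm:main} contains the Boyle--Dykstra theorem in
Hilbert space.
\end{rem}

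\subsection{The growth condition cannot be dropped}\label{sub:example}

We give a run in $\mathbb{R}^5$ that satisfies every other hypothesis of
Theorem \ref{thm:main} and converges to the wrong point. Descent methods are
known to be able to escape to infinity at a nonoptimal level \cite{Tod89}, and
the convex hull of a zigzag sequence is used for a different counterexample in
\cite{CRW18}.

Write $\mathbb{R}^5=E_1\oplus E_2\oplus\mathbb{R}e$ as an orthogonal sum, where
$E_1$ and $E_2$ are copies of $\mathbb{R}^2$ and $\|e\|=1$. For integers
$t\geq1$, put $\epsilon_t=2^{-t}$ and
\[
a_t=(\epsilon_t,\epsilon_t^2),\qquad
b_t=16(2\epsilon_t^{-1},-\epsilon_t^{-2}),\qquad
c_t=a_t+(2-\epsilon_t)e,
\]
where $a_t$ and $b_t$ are placed in $E_2$ for odd $t$ and in $E_1$ for even $t$.
Let $C_1=E_1^\perp$ and $C_2=E_2^\perp$, and let $C_3$ be the closed convex hull
of $\{0,c_1,c_2,\dots\}$. Take $x_0=0$, $m=0$, $r=3$, and let $h_i$ be the
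indicator function of $C_i$ for $i=1,2,3$. The minimizer of $(P)$ is $0$.

We first check that $b_t+b_{t+1}-c_t$ is normal to $C_3$ at $c_t$, that is,
\begin{equation}\label{eq:normal}
\langle b_t+b_{t+1},c-c_t\rangle\leq\langle c_t,c-c_t\rangle
\quad\text{for all }c\in\{0,c_1,c_2,\dots\}\setminus\{c_t\}.
\end{equation}
The product $\langle b_t,c_s\rangle$ equals $16-16(1-2^{t-s})^2$ if $t-s$ is
even, and $0$ otherwise. So $\langle b_t+b_{t+1},c_s\rangle$ equals $16$ for
$s\in\{t,t+1\}$ and is at most $12$ for all other $s$. For $c=c_{t+1}$, the left
side of \eqref{eq:normal} is $0$ and the right side is
$\epsilon_t(1-\frac32\epsilon_t-\epsilon_t^3)>0$. For the other $c$, the left
side is at most $-4$ and the right side is at least $-\|c_t\|^2\geq-4$.

Now let $\bar w=2$, $S_{n,w}=\{w,3\}$ and $z^{1,0}=(0,-b_1,0)$. With
$t=2(n-1)+w$, set
\[
z_w^{n,w}=-b_{t+1},\qquad z_{3-w}^{n,w}=-b_t,\qquad z_3^{n,w}=b_t+b_{t+1}-c_t.
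\]
Step $(n,w)$ leaves $z_{3-w}$ unchanged, and $x^{n,w}=c_t$. For both
$i\in S_{n,w}$, we have $c_t\in C_i$, and $z_i^{n,w}$ is normal to $C_i$ at
$c_t$. Thus $x^{n,w}\in\partial h_i^*(z_i^{n,w})$ for $i\in S_{n,w}$, which is
the optimality condition for \eqref{eq:outer}. This is therefore a run of
Algorithm \ref{alg:main} satisfying Assumption \ref{assu:AB}, and yet
$x^{n,w}\to2e\neq0$.

\end{document}
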